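# The free HSI inequality for convex and slightly non-convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free HSI inequality of Fathi and Nelson bounds the non-microstates free entropy, relative to a semicircular law, by the free Stein discrepancy and the free Fisher information. We prove it for bounded tracial tuples relative to every uniformly convex potential, in any number of variables and with a smaller right-hand side. The new bound is attained for quadratic potentials. Up to a constant, and on operator norm balls, we also prove the inequality for every convex polynomial potential that has a free Gibbs state and, between tuples with the same mean, for slightly non-convex potentials.

## Introduction

### Entropy and Stein discrepancy

Gross's logarithmic Sobolev inequality (LSI) says that the entropy $H$ of a probability measure relative to the standard Gaussian is at most half of its relative Fisher information $I$. Ledoux, Nourdin and Peccati [LNP] brought in the Stein discrepancy $S$ and proved the HSI inequality $H\le \frac12S^2\log(1+I/S^2)$. Since $I$ enters only through a logarithm, this can show that the entropy is small even when $I$ is large.

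In free probability, the measure is replaced by a tuple $X$ of self-adjoint operators and the reference measure by a non-commutative potential $V$. The role of $H$ is played by
$$\chi^*(X\mid V)=\tau(V(X))-\chi^*(X),$$
where $\chi^*$ is Voiculescu's non-microstates free entropy [Voi]. We write $\Phi=\Phi^*(X\mid V)$ and $\Sigma=\Sigma^*(X\mid V)$ for the relative free Fisher information and the free Stein discrepancy.

### The free HSI inequality

Let $V_\rho=\frac\rho2\sum_jT_j^2$, and let $Y$ be a semicircular tuple of variance $1/\rho$. Improving the free LSI of Biane and Speicher [BS], Fathi and Nelson [FN, Theorem 2.6] proved
$$\chi^*(X\mid V_\rho)-\chi^*(Y\mid V_\rho)\le\frac12\Sigma^2\log\Big(1+\frac{\Phi}{\rho\Sigma^2}\Big).\tag{0.1}$$
Cébron [Céb] later related $\Sigma$ to the free Wasserstein distance. Cébron, Fathi and Mai [CFM] showed that free Stein kernels exist for every polynomial potential whose cyclic gradient at $X$ is centered. Diez [Die1] studied higher-order kernels, following the classical work [Fat], and related them to entropy for quadratic potentials. He also discusses the obstacles to an HSI inequality for other potentials [Die1, Section 6]. We know of no earlier free HSI inequality for a non-quadratic potential, even in one variable.

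More is known about the LSI. In one variable it holds for uniformly convex potentials [Bia, LP] and can fail for double wells [BS]. In several variables, [FN, Section 7] gives a microstates version, assuming that an invertible monotone transport map exists. The recent results of [CGP] and [Jek] concern other entropies, namely that of a density in a fixed algebra and a new microstates entropy of types.

### General potentials

Suppose that $\tau\circ V$ is $\rho$-convex, with $\rho>0$, on tuples of norm less than $R$. Our main result, Theorem 2.7, states that any two such tuples with $\Phi^*(X\mid V)<\infty$ satisfy
$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le\frac12\Sigma^2\,\psi\Big(\frac{\Phi}{\rho\Sigma^2}\Big),\qquad \psi(r)=\frac{r(r\log r-r+1)}{(r-1)^2}.\tag{0.2}$$
No transport map or matrix model is assumed, and the bound depends on neither $R$ nor the number of variables. Since $\psi(r)<\log(1+r)$, it improves (0.1) already for $V_\rho$. The function $\psi$ comes from the classical Gaussian inequality in [LNP, Remark 2.6]. We show that it cannot be lowered at any point. When $0<\Sigma<\infty$, equality forces $X$ to split off a free semicircular variable (Theorem 5.2). A finite higher-order discrepancy removes the logarithm, even when $\rho=0$ (Theorem 2.8).

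We then drop uniform convexity, at the price of a constant. Between $n$-tuples of norm less than $R$ with the same mean, an HSI inequality holds as soon as $\rho>-(288n^2R^2)^{-1}$ (Theorem 6.2). This covers shallow double wells and all small polynomial perturbations of $\sum_jT_j^4$. If $V$ is a globally convex polynomial and $Y$ is a free Gibbs state for it, no condition on the mean is needed (Theorem 6.3).

The proof of (0.1) uses the Ornstein–Uhlenbeck flow. For a general potential, we have no de Bruijn formula for $\chi^*$ along the corresponding diffusion. We instead run the free heat flows of $X$ and $Y$ backwards, and glue them along the Brownian motions that drive them. This gives an exact formula for $\chi^*(Y)-\chi^*(X)$ in which the potential plays no part.

The reversed free Brownian motion is due to Dabrowski [Dab], and gluing by amalgamated free products appears in [BV]. Classically, functional inequalities were derived from Föllmer's drift in [Leh], and couplings through a common noise are used in [AXY, KL].

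## 1. Definitions and Notation

### 1.1. Norms and free products

Every von Neumann algebra carries a faithful normal tracial state $\tau$. A *tuple* $X=(x_1,\dots,x_n)$ consists of bounded self-adjoint elements. We put $\|X\|=\max_j\|x_j\|$ and $X^\circ=X-\tau(X)$. The inner product $\langle x,y\rangle=\tau(y^*x)$ and its norm $\|\cdot\|_2$ extend to tensor products and direct sums. Conditional expectations are viewed as projections on $L^2$ and act coordinatewise. A *semicircular tuple of variance $v$* consists of free centered semicircular elements of variance $v$.

Let $\mathcal A_0\subset\mathcal A$, let $\mathcal B$ be free from $\mathcal A$, and put $E=E_{\mathcal A_0\vee\mathcal B}$. The reduced word decomposition of a free product gives
$$E(a)=E_{\mathcal A_0}(a),\qquad E(aba')=E(a)\,b\,E(a')\tag{1.1}$$
for $a,a'\in\mathcal A$ and centered $b\in\mathcal B$.

### 1.2. Power series and derivations

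Let $\mathscr P$ be the algebra of polynomials in non-commuting self-adjoint indeterminates $T=(T_1,\dots,T_n)$. Let $\mathscr P^{(R)}$ be the space of series $\sum_wc_ww$, indexed by monomials, with $\sum_w|c_w|R^{\deg w}<\infty$. A *potential* is a self-adjoint $V\in\mathscr P^{(R)}$, and it is evaluated only at tuples of norm less than $R$. For a polynomial, $R$ is arbitrary.

The cyclic derivatives and iterated difference quotients of a monomial are
$$\mathscr D_jw=\sum_{w=aT_jb}ba,\qquad \partial_{i_1\dots i_k}w=\sum_{w=a_0T_{i_1}a_1\cdots T_{i_k}a_k}a_0\otimes\dots\otimes a_k.$$
We write $\partial^kp$ for the family of all $\partial_{i_1\dots i_k}p$, with $\partial^0p=p$. Its value at $X$ lies in
$$\mathcal K_k=\big(L^2(W^*(X))^{\otimes(k+1)}\big)^{n^k}.$$

### 1.3. Relative free Fisher information and entropy

The *conjugate variables* $\Xi=(\xi_1,\dots,\xi_n)\in L^2(W^*(X))^n$ of $X$ are defined, when they exist, by
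$$\langle\xi_j,p(X)\rangle=\langle1\otimes1,\partial_jp(X)\rangle,\qquad p\in\mathscr P.$$
They are self-adjoint. We put
$$\Phi^*(X)=\|\Xi\|_2^2,\qquad U=\Xi-\mathscr DV(X),\qquad \Phi^*(X\mid V)=\|U\|_2^2.$$
Both quantities are infinite if $\Xi$ does not exist. The law of $X$ is a *free Gibbs state* for $V$ if $U=0$. If $S$ is semicircular of variance $1$ and free from $X$, then
$$\chi^*(X)=\frac12\int_0^\infty\Big(\frac n{1+t}-\Phi^*(X+\sqrt tS)\Big)dt+\frac n2\log(2\pi e).\tag{1.2}$$

### 1.4. Free Stein discrepancies

**Definition 1.1.** For $k\ge0$, let $\Sigma_k=\Sigma_k(X\mid V)$ be the least norm of an element $C\in\mathcal K_k^n$ such that
$$\langle1\otimes1,\partial_jp(X)\rangle-\langle\mathscr D_jV(X),p(X)\rangle=\langle C_j,\partial^kp(X)\rangle\tag{1.3}$$
for all $j$ and all $p\in\mathscr P$. If there is no such $C$, put $\Sigma_k=\infty$.

Thus $\Sigma_0^2=\Phi$. For $k=1$, equation (1.3) says that $(1\otimes1)I_n-C$ is a free Stein kernel in the sense of [FN]. Kernels over a larger algebra can be projected onto $\mathcal K_1^n$, so $\Sigma_1$ is the discrepancy $\Sigma=\Sigma^*(X\mid V)$ of that paper.

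### 1.5. Convex potentials

For tuples $X,Y$ in the same algebra, put
$$\mathcal R_V(X,Y)=\tau(V(Y))-\tau(V(X))-\langle\mathscr DV(X),Y-X\rangle.$$

**Definition 1.2.** Let $\rho\in\mathbb R$. A potential $V\in\mathscr P^{(R)}$ is *$\rho$-convex* if $\mathcal R_V(X,Y)\ge\frac\rho2\|Y-X\|_2^2$ for all tuples of norm less than $R$ in all tracial von Neumann algebras. A polynomial is *globally convex* if it is $0$-convex for every $R$.

The potential $V_\rho$ is $\rho$-convex. Further examples are given in Section 3.

## 2. An HSI Inequality for Uniformly Convex Potentials

### 2.1. Time reversal

Let $S_t=(s_{t,1},\dots,s_{t,n})$ be a free Brownian motion, free from $X$. Put
$$X_t=X+S_t,\qquad\mathcal F_t=W^*(X_s:s\ge t),\qquad E_t=E_{\mathcal F_t}.$$
By (1.1), $E_t$ agrees with $E_{W^*(X_t)}$ on $W^*(X_s:s\le t)$. By [Voi, Proposition 3.7 and Corollary 3.9], the conjugate variables of $X_t$ exist for $t>0$ and equal $\Xi_t=E_t(S_t)/t$. Moreover, $\Xi_t=E_t\Xi$ when $\Xi$ exists. Since $\langle\Xi_t,X_t\rangle=n$, we have
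$$\|\Xi_t\|\le\frac2{\sqrt t},\qquad\frac{n^2}{\|X\|_2^2+nt}\le\|\Xi_t\|_2^2\le\frac nt.\tag{2.1}$$
So the integral in (1.2) converges at infinity, and $\chi^*(X)$ is finite when $\Xi$ exists.

For $0<r\le t$, the entries of the bridge $S_r-\frac rtS_t$ are orthogonal to those of every $S_s$ with $s\ge t$. The bridge is therefore free from $\mathcal F_t$, and
$$E_tS_r=r\,\Xi_t,\qquad E_t\Xi_r=\Xi_t.\tag{2.2}$$
A monotone family of projections applied to a vector has at most countably many discontinuities. We may thus define, by a Bochner integral in $L^2$,
$$B_t=S_t-\int_0^t\Xi_s\,ds.$$
For $r<t$, the tuple $B_t-B_r$ lies in $\mathcal F_r$ and has operator norm at most $6\sqrt{t-r}$.

The next lemma is due to Dabrowski [Dab]. We include a direct proof.

**Lemma 2.1.** *The process $(B_t)$ is a free Brownian motion, and $W^*(B_s:s\le t)$ is free from $\mathcal F_t$ for every $t$.*

*Proof.* We show that $B_t-B_r$ is semicircular of variance $t-r$ and free from $\mathcal F_t$ whenever $0<r<t$. The case $r=0$ follows by norm continuity. The lemma then follows by induction over a partition of $[0,t]$, because $\mathcal F_s$ contains all increments of $B$ after time $s$.

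Let $h=(t-r)/N$, and put $\Delta^l=B_{t-(l-1)h}-B_{t-lh}$ for $1\le l\le N$. Take semicircular tuples $\sigma^1,\dots,\sigma^N$ of variance $h$, free from each other and from $\mathcal F_0$. Let $p$ be a non-commutative polynomial with coefficients in $\mathcal F_t$, and put
$$W_l=\Delta^1+\dots+\Delta^{l-1}+\sigma^{l+1}+\dots+\sigma^N.$$
We claim that, uniformly in $l$,
$$\tau(p(W_l+\Delta^l))-\tau(p(W_l+\sigma^l))=O(h^{3/2}).\tag{2.3}$$

Write $s=t-(l-1)h$. The tuple $W_l$ has norm at most $8\sqrt t$ and lies in $\mathcal G=\mathcal F_s\vee W^*(\sigma^{l+1},\dots,\sigma^N)$. Expand both terms of (2.3) in powers of the increment. The constant terms agree, and the terms of degree at least three are $O(h^{3/2})$. The linear terms vanish, since $E_{\mathcal G}\sigma^l=0$ and, by (1.1) and (2.2), $E_{\mathcal G}\Delta^l=E_s\Delta^l=0$.

For the quadratic terms, let $\beta=S_s-S_{s-h}-\frac hsS_s$. This bridge is semicircular of variance $h-h^2/s$ and is free from $\mathcal G$. Also $\|\Delta^l-\beta\|\le4h/\sqrt r$. Hence, for $a,b\in\mathcal G$,
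$$\tau(a\Delta_i^lb\Delta_j^l)=\delta_{ij}h\,\tau(a)\tau(b)+O(h^{3/2})\|a\|\|b\|.$$
The leading term equals $\tau(a\sigma_i^lb\sigma_j^l)$, which proves (2.3).

Summing over $l$ gives $\tau(p(B_t-B_r))=\tau(p(\sigma))+O(N^{-1/2})$, where $\sigma$ is semicircular of variance $t-r$ and free from $\mathcal F_t$. Let $N\to\infty$. ∎

### 2.2. A coupling and a formula for the entropy

Let $Y$ be another tuple. Construct $Y_t=Y+S'_t$ and the objects $\mathcal F'_t,E'_t,\Xi'_t,B'_t$ in the same way.

**Lemma 2.2.** *There is a tracial von Neumann algebra $M$ containing $\mathcal F_0$ and $\mathcal F_0'$ in which $B_t=B_t'$ for all $t$. There are decreasing orthogonal projections $P_t$ on $L^2(M)$ that agree with $E_t$ on $L^2(\mathcal F_0)$ and with $E_t'$ on $L^2(\mathcal F_0')$. If*
$$Z=Y-X,\qquad Z_t=Y_t-X_t,\qquad D_t=\Xi_t-\Xi_t',$$
*then for $t>0$*
$$Z_t=Z-\int_0^tD_s\,ds=t\int_t^\infty P_sZ\,\frac{ds}{s^2}.\tag{2.4}$$
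*In particular, $\|Z_t\|_2\le\|Z\|_2$ and $\|Z_t-Z\|_2\le\|Z^\circ\|_2$.*

*Proof.* By Lemma 2.1, $B$ and $B'$ have the same law. Identify the algebras they generate with one algebra $\mathcal N$, and let $M=\mathcal F_0*_{\mathcal N}\mathcal F_0'$. Then $\langle f,g\rangle=\langle f,E_{\mathcal N}g\rangle$ for $f\in L^2(\mathcal F_0)$ and $g\in L^2(\mathcal F_0')$. Let $P_t$ project onto the closure of $L^2(\mathcal F_t)+L^2(\mathcal F_t')$.

The algebra $\mathcal N_t=W^*(B_s-B_t:s\ge t)$ lies in both $\mathcal F_t$ and $\mathcal F_t'$. Together with $W^*(B_s:s\le t)$, which is free from $\mathcal F_t'$, it generates $\mathcal N$. So (1.1) gives
$$E_{\mathcal N}g\in L^2(\mathcal N_t)\subset L^2(\mathcal F_t)\qquad\text{for }g\in L^2(\mathcal F_t').$$
For $f\in L^2(\mathcal F_0)$, the vector $f-E_tf$ is therefore orthogonal to $L^2(\mathcal F_t')$ as well as to $L^2(\mathcal F_t)$. Thus $P_tf=E_tf$. The statement about $E_t'$ follows by symmetry.

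The first equality in (2.4) restates $B_t=B_t'$. Next, $t\Xi_t=X_t-P_tX$ and $t\Xi_t'=Y_t-P_tY$, so $tD_t=P_tZ-Z_t$. It follows that
$$\frac d{dt}\frac{Z_t}t=-\frac{P_tZ}{t^2}$$
almost everywhere. Since $\|Z_t\|_2=O(\sqrt t)$ at infinity, integration gives the second equality. The last two bounds hold because $t\,ds/s^2$ is a probability measure on $[t,\infty)$ and each $P_s$ fixes the scalars. ∎

From now on $X$ and $Y$ are realized in $M$. Note that $P_t$ fixes $Z_t$ and $D_t$. We put
$$\mathcal E=\int_0^\infty\|D_t\|_2^2\,dt.$$

**Lemma 2.3.** *If $\Phi^*(X)<\infty$ and $\chi^*(Y)>-\infty$, then $\mathcal E<\infty$ and*
$$\chi^*(Y)-\chi^*(X)=\langle\Xi,Z\rangle-\tfrac12\mathcal E.$$

*Proof.* Since $\Xi_t=P_t\Xi$, we have
$$\tfrac12\big(\|\Xi_t\|_2^2-\|\Xi_t'\|_2^2\big)=\langle\Xi,D_t\rangle-\tfrac12\|D_t\|_2^2.$$
Integrate over $[0,a]$. By (1.2), the left side tends to $\chi^*(Y)-\chi^*(X)$ as $a\to\infty$. The first term on the right integrates to $\langle\Xi,Z-Z_a\rangle$, and
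$$|\langle\Xi,Z_a\rangle|=|\langle\Xi_a,Z_a\rangle|\le\sqrt{n/a}\,\|Z\|_2\to0.\qquad∎$$

All of our entropy bounds come from the following proposition.

**Proposition 2.4.** *Let $V\in\mathscr P^{(R)}$ be any potential. Assume $\|X\|,\|Y\|<R$, $\Phi^*(X)<\infty$ and $\chi^*(Y)>-\infty$. Suppose that $\lambda\ge0$ and $K>0$ satisfy*
$$\mathcal E+\lambda\|Z\|_2^2\le K\big(\mathcal E+2\mathcal R_V(X,Y)\big).\tag{2.5}$$
*Then*
$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le\frac K2\int_0^\infty\frac{\|E_tU\|_2^2}{(1+\lambda t)^2}\,dt.$$

*Proof.* Denote the integral by $J_\lambda$; we may assume that it is finite. First let $\lambda>0$, and put $G_t=D_t+\lambda Z_t/(1+\lambda t)$. By (2.4), almost everywhere,
$$\frac d{dt}\frac{Z_t}{1+\lambda t}=-\frac{G_t}{1+\lambda t},\qquad\|G_t\|_2^2=\|D_t\|_2^2-\frac d{dt}\frac{\lambda\|Z_t\|_2^2}{1+\lambda t}.$$
As $\|Z_t\|_2$ is bounded, integration yields
$$Z=\int_0^\infty\frac{G_t}{1+\lambda t}\,dt,\qquad\int_0^\infty\|G_t\|_2^2\,dt=\mathcal E+\lambda\|Z\|_2^2.$$
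Since $P_tG_t=G_t$, we have $\langle U,G_t\rangle=\langle E_tU,G_t\rangle$. The Cauchy–Schwarz inequality now gives
$$\langle U,Z\rangle\le\frac K2J_\lambda+\frac1{2K}\big(\mathcal E+\lambda\|Z\|_2^2\big).$$
This extends to $\lambda=0$ by monotone convergence. Finally, Lemma 2.3 gives
$$\chi^*(X\mid V)-\chi^*(Y\mid V)=\langle U,Z\rangle-\tfrac12\big(\mathcal E+2\mathcal R_V(X,Y)\big),$$
and the result follows from (2.5). ∎

### 2.3. Decay along the flow via Stein's method

For $C\in\mathcal K_1$, write $C\#S_t=\sum_iC_i\#s_{t,i}$, where $(a\otimes b)\#s=asb$. The next lemma is a form of the integration by parts used in [FN, Lemma 2.4] and [Die1].

**Lemma 2.5.** *Fix $t>0$. There are linear maps $I_k:\mathcal K_k\to L^2(W^*(X,S_t))$ with mutually orthogonal ranges such that $\|I_kC\|_2^2=t^k\|C\|_2^2$, $I_0C=C$ and $I_1C=C\#S_t$. If $f\in L^2(W^*(X))$ and $C\in\mathcal K_k$ satisfy*
$$\langle f,p(X)\rangle=\langle C,\partial^kp(X)\rangle\qquad\text{for all }p\in\mathscr P,\tag{2.6}$$
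*then $E_tf=t^{-k}E_tI_kC$.*

*Proof.* Put $\mathcal A=W^*(X)$ and write $\mathcal K_k=L^2(\mathcal A)\otimes(\mathbb C^n\otimes L^2(\mathcal A))^{\otimes k}$. We use the standard Fock model $L^2(W^*(X,S_t))=\bigoplus_k\mathcal K_k$; see [Shl]. In it, $\mathcal A$ acts on the first leg and $s_{t,i}=\sqrt t(\ell_i+\ell_i^*)$, where $\ell_i\eta=1\otimes e_i\otimes\eta$. Let $I_k$ be $t^{k/2}$ times the inclusion of $\mathcal K_k$.

Expand a monomial in $X_t$ applied to the vacuum. A nonzero term lies in $\mathcal K_k$ when exactly $k$ creation operators are never annihilated. These cut the monomial into $k+1$ segments. Summing over the choices within a segment produces its conditional expectation onto $\mathcal A$. So the component of $p(X_t)$ in $\mathcal K_k$ is $t^{k/2}E_{\mathcal A}^{\otimes(k+1)}[\partial^kp(X_t)]$, and
$$\langle I_kC,p(X_t)\rangle=t^k\langle C,\partial^kp(X_t)\rangle.\tag{2.7}$$

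We next extend (2.6) to polynomials $q(T,T')$, evaluated at $(X,S_t)$, where $\partial^k$ treats $T'$ as constant. These polynomials are spanned by $\mathscr P$ and by words $p_0g_1p_1\cdots g_mp_m$ with $m\ge1$ of the following kind. The $g_l$ are polynomials in $T'$ that are centered at $S_t$. The $p_l$ lie in $\mathscr P$, and $p_1,\dots,p_{m-1}$ are centered at $X$.

By freeness, such a word is orthogonal to $L^2(\mathcal A)$. Every term of its $\partial^k$ has a leg that is a word of the same kind, and hence is orthogonal to $C$. Both sides of (2.6) therefore vanish on these words, which proves the extension.

Take $q=p(T+T')$ and use (2.7). Then $f-t^{-k}I_kC$ is orthogonal to $L^2(W^*(X_t))$, so $E_t$ annihilates it. ∎

We use the conventions $1/\infty=0$ and $1/0=\infty$.

**Lemma 2.6.** *If $\Phi^*(X\mid V)<\infty$, then for $t>0$*
$$\|E_tU\|_2^2\le\Big(\sum_{k\ge0}\frac{t^k}{\Sigma_k^2}\Big)^{-1}\le\Big(\frac1\Phi+\frac t{\Sigma^2}\Big)^{-1}.$$

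*Proof.* If some $\Sigma_k$ vanishes, then $U=0$. Otherwise, take finitely many indices $k$ with $\Sigma_k<\infty$, and let $C^{(k)}$ attain the minimum in Definition 1.1. For weights $\alpha_k$ with sum $1$, Lemma 2.5 gives
$$E_tU=E_t\sum_k\alpha_kt^{-k}I_kC^{(k)}.$$
By orthogonality, $\|E_tU\|_2^2\le\sum_k\alpha_k^2t^{-k}\Sigma_k^2$. Choose $\alpha_k$ proportional to $t^k/\Sigma_k^2$ and exhaust the set of indices. ∎

Partial fractions show that the function in (0.2) is
$$\psi(r)=\int_0^\infty\frac{r\,dt}{(1+rt)(1+t)^2},$$
with $\psi(1)=\frac12$. Replacing $r/(1+rt)$ by the larger quantity $\min(r,1/t)$ turns this integral into $\log(1+r)$. Hence $\psi(r)<\log(1+r)$ for $r>0$. For $\lambda>0$, put
$$\Theta_\lambda(X\mid V)=\frac12\int_0^\infty\Big(\frac1\Phi+\frac t{\Sigma^2}\Big)^{-1}\frac{dt}{(1+\lambda t)^2}=\frac12\Sigma^2\,\psi\Big(\frac\Phi{\lambda\Sigma^2}\Big).$$
The last expression is read as $\Phi/(2\lambda)$ if $\Sigma=\infty$, and as $0$ if $\Sigma=0$.

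**Theorem 2.7.** *Let $V\in\mathscr P^{(R)}$ be $\rho$-convex with $\rho>0$. Let $X,Y$ be $n$-tuples of norm less than $R$, with $\Phi^*(X\mid V)<\infty$. Then*
$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le\frac12\Sigma^*(X\mid V)^2\,\psi\Big(\frac{\Phi^*(X\mid V)}{\rho\,\Sigma^*(X\mid V)^2}\Big).\tag{2.8}$$

*Proof.* If $\chi^*(Y)=-\infty$, the left side is $-\infty$. Otherwise, $\rho$-convexity gives (2.5) with $K=1$ and $\lambda=\rho$. Apply Proposition 2.4 and Lemma 2.6. ∎

The main case of interest is when the law of $Y$ is a free Gibbs state for $V$. Exchanging $X$ and $Y$ in the theorem shows that the left side of (2.8) is then non-negative.

**Theorem 2.8.** *Under the same hypotheses, but with $\rho\ge0$,*
$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le\frac12\int_0^\infty\Big(\sum_{k\ge0}\frac{t^k}{\Sigma_k^2}\Big)^{-1}\frac{dt}{(1+\rho t)^2}.$$
*In particular, if $k\ge2$ and $\Sigma_k<\infty$, then*
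$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le\frac{\pi}{2k\sin(\pi/k)}\,\Phi^{1-1/k}\,\Sigma_k^{2/k}.$$

*Proof.* Argue as above with the first bound of Lemma 2.6. For the second statement, keep the terms of orders $0$ and $k$, drop the factor $(1+\rho t)^{-2}$, and use $\int_0^\infty\frac{dt}{1+t^k}=\frac{\pi}{k\sin(\pi/k)}$. ∎

## 3. Examples

**Example 1: semicircular families.** Let $V=V_\rho$ and let $Y$ be semicircular of variance $1/\rho$. Let $x_1,\dots,x_n$ be free centered semicircular elements. Suppose that $m\ge1$ of them have variance $v\ne1/\rho$ and the others have variance $1/\rho$.

For $k=1$, the constant diagonal matrix with entries $1-\rho\tau(x_j^2)$ solves (1.3). It has least norm, because linear test polynomials determine the mean of every solution. Hence
$$\Sigma^2=m(1-\rho v)^2,\qquad\Phi=\frac{m(1-\rho v)^2}v.$$
Both sides of (2.8) equal $\frac m2(\rho v-1-\log(\rho v))$. Here $\Phi/(\rho\Sigma^2)=1/(\rho v)$, so the value $\psi(r)$ cannot be lowered at any $r\neq1$.

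The same is true at $r=1$. Take two free centered semicircular elements with variances $(1+a)/\rho$ and $(1-b)/\rho$, where $a>0$, $0<b<1$ and $a^3/(1+a)=b^3/(1-b)$. Then $\Phi/\rho=\Sigma^2=a^2+b^2$. As $a\to0$, the left side of (2.8) is asymptotic to $\Sigma^2/4=\frac12\Sigma^2\psi(1)$.

**Example 2: convex functions of linear forms.** For self-adjoint $a,b$ there is a probability measure $\pi$ on the product of their spectra such that $\tau(f(a)g(b))=\int f(x)g(y)\,d\pi$. The scalar tangent inequality for a convex function therefore passes to traces. Consequently
$$V=V_\rho+\sum_{l=1}^Nf_l(c_{l1}T_1+\dots+c_{ln}T_n)$$
is $\rho$-convex for every $R$, whenever the $f_l$ are convex polynomials and the $c_{lj}$ are real. No smallness is required.

**Example 3: perturbations.** Let $w$ be a monomial of degree $d$. The second derivative of $s\mapsto\tau(w(X+sZ))$ is a sum of $d(d-1)$ terms. On the ball of radius $R$, each is bounded by $R^{d-2}\|Z\|_2^2$. Thus, if $V$ is $\rho$-convex and $W=\sum c_ww$ is a self-adjoint polynomial, then $V+W$ is $(\rho-\kappa)$-convex, where
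$$\kappa=\sum_w|c_w|\deg w\,(\deg w-1)R^{\deg w-2}.$$
Theorem 2.7 therefore applies to all small polynomial perturbations of $V_\rho$. Theorem 6.2 will apply to those of $\sum_jT_j^4$, such as the double well $\sum_j(T_j^4-\varepsilon T_j^2)$.

## 4. One-dimensional case

Let $V$ be a real polynomial, and let $\mu$ be a compactly supported probability measure with a density in $L^3$. Up to an additive constant, its entropy relative to $V$ is [Voi]
$$F_V(\mu)=\int V\,d\mu-\iint\log|x-y|\,d\mu(x)\,d\mu(y).$$
Its relative Fisher information is
$$\Phi=\int\Big(2\,\mathrm{p.v.}\!\int\frac{d\mu(y)}{x-y}-V'(x)\Big)^2d\mu(x).$$
Finally, $\Sigma$ is the least value of $\|A-1\|_{L^2(\mu\otimes\mu)}$ among functions $A$ such that, for all polynomials $p$,
$$\int V'p\,d\mu=\iint A(x,y)\frac{p(x)-p(y)}{x-y}\,d\mu(x)\,d\mu(y).$$
Theorem 2.7 and the argument of Example 2 give the following sharpening of Biane's LSI for polynomial potentials.

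**Corollary 4.1.** *Suppose $V''\ge\rho>0$ on $(-R,R)$. If $\mu$ is as above, $\nu$ is a probability measure, and both have compact support in $(-R,R)$, then*
$$F_V(\mu)-F_V(\nu)\le\frac12\Sigma^2\,\psi\Big(\frac\Phi{\rho\Sigma^2}\Big).$$

## 5. Cases of equality

We first describe $E_t$ for large $t$, using the explicit kernel of [CFM, Theorem 2.1].

**Lemma 5.1.** *For every polynomial $a$ in $X$,*
$$E_ta-\tau(a)=\frac1{2t}E_t\sum_{k=1}^n[a,[x_k,s_{t,k}]].$$
*Consequently $E_tf\to\tau(f)$ in $L^2$ as $t\to\infty$, for every $f\in L^2(W^*(X))$.*

*Proof.* The operators $L_k(b\otimes c)=bx_k\otimes c-b\otimes x_kc$ are self-adjoint. By telescoping, $\sum_kL_k\partial_kp(X)=p(X)\otimes1-1\otimes p(X)$. Therefore
$$\langle a-\tau(a),p(X)\rangle=\tfrac12\langle a\otimes1-1\otimes a,\;p(X)\otimes1-1\otimes p(X)\rangle=\sum_k\langle C_k,\partial_kp(X)\rangle,$$
where $C_k=\frac12L_k(a\otimes1-1\otimes a)$. Since $C_k\#s=\frac12[a,[x_k,s]]$, Lemma 2.5 gives the formula. Its right side is $O(t^{-1/2})$, and the last statement follows by density. ∎

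The next theorem resembles the rigidity result of [Die2] for the free Poincaré inequality.

**Theorem 5.2.** *In Theorem 2.7, assume $0<\Sigma<\infty$ and put $v=\Sigma^2/\Phi$. If equality holds, then after an orthogonal change of variables there is $m\ge1$ such that $(x_1^\circ,\dots,x_m^\circ)$ is semicircular of variance $v$ and free from $(x_{m+1},\dots,x_n)$.*

*If moreover $V=V_\rho$ and $Y$ is semicircular of variance $1/\rho$, then equality holds exactly for the orthogonal images of the tuples in the first paragraph of Example 1.*

*Proof.* Let $C\in\mathcal K_1^n$ attain $\Sigma$, and put $F_t=vU+C\#S_t$. By Lemma 2.5,
$$E_tF_t=(v+t)E_tU,\qquad\|F_t\|_2^2=(v+t)^2\Big(\frac1\Phi+\frac t{\Sigma^2}\Big)^{-1}.$$
Equality in (2.8) thus forces $E_tF_t=F_t$ for almost every $t$.

Take two such times $r<t$. Then $C\#(S_t-S_r)=F_t-F_r$ is fixed by $E_r$. By (1.1), it equals $((E_r\otimes E_r)C)\#(S_t-S_r)$. Comparing norms gives $C=(E_r\otimes E_r)C$. Letting $r\to\infty$ and using Lemma 5.1, we find that $C$ is a scalar matrix.

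By (1.3), $C_{jk}=\langle U_j,x_k\rangle$ is real, $\tau(U)=0$ and $U=C\Xi$. The vector $vU-CX=F_t-CX_t$ is fixed by $E_t$ for arbitrarily large $t$, so it is scalar by Lemma 5.1. Hence
$$C\Xi=U=CX^\circ/v.$$
The conjugate variables of $OX$ are $O\Xi$ for orthogonal $O$. Since $C\ne0$, we can choose orthonormal coordinates whose first $m\ge1$ directions span the row space of $C$. In these coordinates $\xi_j=x_j^\circ/v$ for $j\le m$.

The defining relations of these $\xi_j$ determine all moments of $X$ recursively from its mean and the law of $(x_{m+1},\dots,x_n)$. A semicircular tuple of variance $v$ that is free from the remaining variables satisfies the same relations. This proves the first assertion.

For $V_\rho$, the identity $\tau(U)=0$ shows that $X$ is centered. The matrix $C_{jk}=\delta_{jk}-\rho\tau(x_jx_k)$ is symmetric, so $U_j=0$ for $j>m$ in the new coordinates. That is, $\xi_j=\rho x_j$, and the remaining variables are semicircular of variance $1/\rho$. The converse follows from Example 1, as all the quantities involved are orthogonally invariant. ∎

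## 6. HSI inequalities without uniform convexity

For bounded tuples, the term $\mathcal E$ in (2.5) supplies convexity that the potential may lack. Put
$$\delta=\frac1{288\,n^2R^2}.$$
We have not tried to optimize this constant.

**Lemma 6.1.** *If $\|X\|,\|Y\|<R$, the coupling of Lemma 2.2 satisfies $\mathcal E\ge\delta\|Z^\circ\|_2^2$.*

*Proof.* Apply Lemma 5.1 to $y_j$ and to $x_j$. Both conditional expectations are restrictions of $P_t$, so we can subtract the two formulas:
$$P_tz_j^\circ=\frac1{2t}P_t\sum_k\Big([z_j^\circ,[y_k,s'_{t,k}]]+[x_j,[z_k^\circ,s'_{t,k}]]+[x_j,[x_k,s'_{t,k}-s_{t,k}]]\Big).$$
The three terms have $L^2$-norms at most
$$8R\sqrt t\,\|z_j^\circ\|_2,\qquad8R\sqrt t\,\|z_k^\circ\|_2,\qquad4R^2\|s'_{t,k}-s_{t,k}\|_2.$$
By Lemma 2.2, $\|S_t'-S_t\|_2=\|Z_t-Z\|_2\le\|Z^\circ\|_2$. Summing over $k$ and taking the $\ell^2$-norm in $j$, we get
$$\|P_tZ^\circ\|_2\le\Big(\frac{8nR}{\sqrt t}+\frac{2nR^2}t\Big)\|Z^\circ\|_2.$$
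For $t=144n^2R^2$ the factor is at most $\frac23+\frac1{72}<\frac1{\sqrt2}$. Since $(1-P_t)Z^\circ=(1-P_t)\int_0^tD_s\,ds$ by (2.4), it follows that
$$\tfrac12\|Z^\circ\|_2^2\le\|(1-P_t)Z^\circ\|_2^2\le t\,\mathcal E.\qquad∎$$

**Theorem 6.2.** *Let $V\in\mathscr P^{(R)}$ be $\rho$-convex with $-\delta<\rho\le0$. Let $X,Y$ have norm less than $R$, with $\tau(X)=\tau(Y)$ and $\Phi^*(X\mid V)<\infty$. Then*
$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le\frac{2\delta}{\delta+\rho}\,\Theta_\delta(X\mid V)=\frac\delta{\delta+\rho}\,\Sigma^2\,\psi\Big(\frac\Phi{\delta\Sigma^2}\Big).$$

*Proof.* We may assume $\chi^*(Y)>-\infty$. Since $Z=Z^\circ$, Lemma 6.1 gives
$$\mathcal E+\delta\|Z\|_2^2\le2\mathcal E,\qquad\mathcal E+2\mathcal R_V(X,Y)\ge(1+\rho/\delta)\,\mathcal E.$$
So (2.5) holds with $\lambda=\delta$ and $K=2\delta/(\delta+\rho)$. Apply Proposition 2.4 and Lemma 2.6. ∎

Since $\chi^*$ is translation invariant, only the potential can control the mean. Near a free Gibbs state, a globally convex polynomial always does so.

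**Theorem 6.3.** *Let $V$ be a globally convex polynomial potential. Suppose that the law of $Y$ is a free Gibbs state for $V$, and let $R>\|Y\|$. There is a constant $K$, depending only on $V$, $R$ and the law of $Y$, such that*
$$\chi^*(X\mid V)-\chi^*(Y\mid V)\le K\,\Theta_1(X\mid V)=\frac K2\,\Sigma^2\,\psi\Big(\frac\Phi{\Sigma^2}\Big)$$
*for all $X$ with $\|X\|<R$ and $\Phi^*(X\mid V)<\infty$.*

*Proof.* For tuples $A,H$, let $Q_A(H)=\frac{d^2}{ds^2}\tau(V(A+sH))\big|_{s=0}$. This is a non-negative quadratic form in $H$. Expanding monomials as in Example 3, we find $L=L(V,R)>0$ such that
$$Q_A(H)\le L\|H\|_2^2,\qquad|Q_A(H)-Q_{A'}(H)|\le L\|A-A'\|\,\|H\|_2^2\tag{6.1}$$
whenever $\|A\|,\|A'\|<R$.

We first show that $Q_Y(e)>0$ for every nonzero $e\in\mathbb R^n$. Suppose $Q_Y(e)=0$, and consider the tuple of polynomials $G(T)=\frac d{ds}\mathscr DV(T+se)\big|_{s=0}$. By the Cauchy–Schwarz inequality for $Q_Y$, we have $\langle G(Y),H\rangle=0$ for all $H$, so $G(Y)=0$. A tuple with finite free Fisher information satisfies no nonzero polynomial relation [MSW]. Hence $G=0$, and the one-variable polynomial $V(se)$ is affine, say $V(se)=a+cs$.

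Put $z=\sum_je_jy_j^\circ$ and $H=(e_1z,\dots,e_nz)$. Then $\tau(V(sH))=a$ for all real $s$. Convexity gives
$$a\ge\tau(V(Y))+\langle\mathscr DV(Y),sH-Y\rangle\qquad\text{for all }s\in\mathbb R,$$
so $\langle\mathscr DV(Y),H\rangle=0$. But $\mathscr DV(Y)$ is the tuple of conjugate variables of $Y$, so this inner product equals $|e|^2$. This is a contradiction.

Thus $Q_Y(e)\ge c_0|e|^2$ on $\mathbb R^n$ for some $c_0>0$. Now couple $X$ and $Y$ as in Lemma 2.2. Since $\tau(Z)=Z-Z^\circ$, we have $c_0|\tau(Z)|^2\le2Q_Y(Z)+2L\|Z^\circ\|_2^2$. Therefore
$$\|Z\|_2^2\le K_1\big(Q_Y(Z)+\|Z^\circ\|_2^2\big),$$
with $K_1$ depending only on $c_0$ and $L$. Let $s_0=\min\{1,(4RLK_1)^{-1}\}$. As $\|Z\|<2R$, the second bound in (6.1) gives
$$\|Z\|_2^2\le2K_1\big(Q_{Y-sZ}(Z)+\|Z^\circ\|_2^2\big),\qquad0\le s\le s_0.$$
Multiply by $s$ and integrate over $[0,s_0]$. Taylor's formula reads $\mathcal R_V(X,Y)=\int_0^1s\,Q_{Y-sZ}(Z)\,ds$, and its integrand is non-negative. Together with Lemma 6.1, this yields
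$$\frac{s_0^2}2\|Z\|_2^2\le2K_1\big(\mathcal R_V(X,Y)+\delta^{-1}\mathcal E\big).$$
So (2.5) holds with $\lambda=1$ and a constant $K$ that does not depend on $X$. The entropy $\chi^*(Y)$ is finite because $Y$ has conjugate variables. Proposition 2.4 and Lemma 2.6 complete the proof. ∎
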